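# Two Edges per Vertex: Instance-Optimal Estimation of Random Graphs in Operator Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the connectivity matrix $M$ of a random bipartite graph in operator norm, with no assumption of homogeneity. We propose a regularization without tuning parameters: every vertex deletes at most two of its edges, chosen to minimize the largest remaining degree. Its mean squared error is $O(\rho(M)^2+\log \operatorname{rank}M)$, where $\rho$ is an explicit functional and the number of vertices does not appear. Conversely, for every matrix $P$, an estimator that is told $M\le P$ entrywise has worst-case risk at least of order $\rho(P)^2$. A single polynomial-time estimator is therefore minimax optimal simultaneously for all $P$ whose rank is bounded, or at most exponential in $\rho(P)^2$. No estimator has this property for all $P$. As consequences we obtain the minimax rates under a bound on the expected degrees and for scale-free graphs, and the signal strength needed for singular space estimation in degree-corrected models.

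## 1 Introduction

We observe the adjacency matrix $A$ of a bipartite graph with $n_1$ row vertices and $n_2$ column vertices, where

$$A_{ij}\sim\text{Bernoulli}(M_{ij})\quad\text{independently.}\tag{1}$$

Zhou, Zhou, Li and Zhang [12] studied this model when $M$ has rank at most $r$ and entries at most a known $p$. For $n_1\ge n_2$, they showed that the minimax rate in squared operator norm is $(n_1p)\wedge(n_1n_2p^2)$. Their estimator truncates degrees at $2n_1p$, and they leave the case of unknown $p$ and $r$ open.

The largest entry says little about an inhomogeneous graph, since one pair of hubs joined with probability $1/2$ forces $p\ge1/2$. We ask how well a *given* random graph can be estimated, and which regularization achieves this. We replace the number $p$ by an arbitrary *envelope* $P\in[0,1]^{n_1\times n_2}$ and define

$$\Theta(P)=\{M:0\le M\le P\},\qquad \mathcal R(P)=\inf_{\hat M}\sup_{M\in\Theta(P)}\mathbb E\|\hat M-M\|^2.\tag{2}$$

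Here $\|\cdot\|$ is the operator norm, and inequalities between matrices are entrywise. For singular spaces we use

$$\Theta(P,r,\sigma_*)=\{M\in\Theta(P):\operatorname{rank}M=r,\ \sigma_r(M)\ge\sigma_*\}.\tag{3}$$

Let $\deg(X)$ be the largest $\ell_1$ norm of a row or column of $X$. The answer is given by

$$\rho(P)=\min_{0\le Q\le P}\Big\{\sqrt{\deg(Q)}+\|P-Q\|\Big\}.\tag{4}$$

The part $Q$ is estimated, at the price of the square root of its degree. The rest is given up, at the price of its norm. If $P$ is constant, averaging over permutations and concavity show that $Q=P$ or $Q=0$ is optimal, so $\rho(P)^2$ is exactly the rate of [12]. In general both choices can be suboptimal by a power of the number of vertices.

Earlier bounds depend on the largest entry or the largest expected degree. Without regularization, $\mathbb E\|A-M\|^2\lesssim\deg(M)+\log(n_1+n_2)$ [1]; see also [2]. Feige and Ofek [4] and Le, Levina and Vershynin [8] removed the logarithm by modifying high-degree vertices, with $n_1p$ in place of $\deg(M)$. Matching lower bounds for constant envelopes are in [5, 12], and [11] gives a data-driven truncation for block models. The question whether concentration extends to general inhomogeneous graphs was raised in [8]. Jain and Orlitsky [6] gave a counterexample, and proved a bound for a reweighted matrix that loses a logarithm and excludes an unknown set of rows. To our knowledge, neither the rate (4) nor an estimator adapting to the envelope has appeared before.

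Several ideas in the proofs have known sources. The observation that the edges obstructing concentration can be assigned to vertices, a bounded number to each, is from [8]. There it is a proof device for constant envelopes, and here it becomes the estimator. Lemma 3 is a walk count of the kind used for random signings in [3, 9]. The layering in Lemma 4 is modelled on [7]. The only substantial result used without proof is the Gaussian bound of [1].

We write $[n]=\{1,\dots,n\}$ and $X(i,J)=\sum_{j\in J}X_{ij}$. The symbols $\wedge,\vee,\circ$ denote the entrywise minimum, maximum and product, and vectors carry the Euclidean norm. The constants $c,C$ and those in $\lesssim,\asymp$ are universal unless stated otherwise.

Section 2 treats matrix estimation and Section 3 treats singular spaces. Section 4 describes what remains open. All proofs are in the appendices.

## 2 Connectivity Matrix Estimation

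### 2.1 Regularization by Pruning

In degree truncation, a vertex of high degree discards its own edges. In Algorithm 1, its neighbors discard them, and each neighbor has a budget of two.

---

**Algorithm 1** Pruning

1. **Input:** adjacency matrix $A$.
2. Delete at most two edges in each row, so that the largest column degree becomes as small as possible.
3. In the resulting graph, delete at most two edges in each column, so that the largest row degree becomes as small as possible.
4. **Output:** the adjacency matrix $\hat M$ of the remaining graph.

---

**Remark 1.** The algorithm runs in polynomial time. To test whether step 2 can reach degree $D$, join a source to each row with capacity 2, give each edge capacity 1, and join a column of degree $d_j$ to a sink with capacity $(d_j-D)_+$. The target is reachable exactly when a maximum flow saturates all sink arcs, and an integral flow then lists the edges to delete. Ties may be broken by any fixed rule.

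**Theorem 1.** *For every $M\in[0,1]^{n_1\times n_2}$, the output of Algorithm 1 satisfies*

$$\mathbb E\|\hat M-M\|^2\le C\big\{\rho(M)^2+\log(1+\|M\|_{\rm F}^2)\big\}.\tag{5}$$

*For every $u\ge1$, with probability at least $1-e^{-u}$,*

$$\|\hat M-M\|^2\le C\big\{\rho(M)^2+\log(1+\|M\|_{\rm F}^2)+u\big\}.\tag{6}$$

Both bounds are increasing in $M$. Indeed, if $M\le P$, replacing $Q$ by $Q\wedge M$ in (4) shows that $\rho(M)\le\rho(P)$.

The logarithmic term is controlled by the rank. Since $\|Q\|\le\deg(Q)$, we have $\|M\|\le\rho+\rho^2$ with $\rho=\rho(M)$, and so $1+\|M\|^2\le e^{2\rho^2}$. If $M$ has rank at most $r$, then $\|M\|_{\rm F}^2\le r\|M\|^2$, which gives

$$\log(1+\|M\|_{\rm F}^2)\le(2\rho^2+\log r)\wedge 2r\rho^2.\tag{7}$$

**Proof sketch of Theorem 1.** The edges deleted in step 2 have a mean that lies below $M$ and has bounded row sums. A component with a bounded expected number of edges per row cannot be estimated by any method, so the bias is within the minimax risk automatically. Next, we exhibit one pruning that leaves degrees of order $\rho(M)^2$, up to the logarithmic term. Each row spends one deletion on the columns whose degree is large by design. The columns still overloaded by chance span a forest, and the second deletion relieves them. Finally, the fluctuation of $\hat M$ is compared with a random signing of a bounded-degree graph with few short cycles.

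### 2.2 Minimax Lower Bound

**Theorem 2.** *For every $P\in[0,1]^{n_1\times n_2}$,*

$$\mathcal R(P)\ge\inf_{\hat M}\ \sup_{P/4\le M\le 3P/4}\mathbb E\|\hat M-M\|^2\ge c\,\rho(P)^2.$$

The infimum includes estimators that know $P$, and hence know every edge probability within a factor of three. Combining Theorems 1 and 2 with (7), applied to $P$, gives the main conclusion.

**Corollary 1.** *If $\operatorname{rank}P\le\exp(K\rho(P)^2)$ or $\operatorname{rank}P\le K$, then Algorithm 1 satisfies*

$$c\,\rho(P)^2\le\mathcal R(P)\le\sup_{M\in\Theta(P)}\mathbb E\|\hat M-M\|^2\le C(1+K)\rho(P)^2.$$

No rank condition is placed on $M$. The corollary covers every envelope of bounded rank, at any sparsity, and every envelope with $\rho(P)^2\gtrsim\log(n_1\wedge n_2)$. Taking $P=M$ shows that Algorithm 1 attains the local minimax risk at each such $M$.

**Remark 2.** Theorems 1 and 2 also hold for undirected graphs without loops. One prunes the part of $A$ above the diagonal and adds the transpose. See Appendix B.

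The next theorem shows that neither the logarithmic term nor the restriction on $P$ can be dropped.

**Theorem 3.** *(a) If $d\ge1$ and $n_1\wedge n_2\ge r\lfloor d\rfloor$, then*

$$\inf_{\hat M}\ \sup_{\deg(M)\le d,\ \operatorname{rank}M\le r}\mathbb E\|\hat M-M\|^2\asymp d^2\wedge(d+\log r).$$

*(b) For every $L$ there is a matrix size at which every estimator has $\mathbb E\|\hat M-M\|^2>L\,\mathcal R(M)$ for some $M$.*

Part (a) answers the statistical form of the question of [8]. As $d\to\infty$, an error of order $\sqrt d$, with $d$ the largest expected degree, is attainable if and only if $\log r=O(d)$.

### 2.3 Comparison on Degree-Corrected and Scale-Free Models

Degree-corrected models have a product envelope $P=ab^\top$, where $a,b$ are positive nonincreasing vectors and $a_1b_1\le1$. Define

$$B_k=\sum_{j\le k}b_j,\qquad T_k=\sum_{j\le k}b_j^2,\qquad \psi_k(a,b)=T_k\sum_i\Big(a_i^2\wedge\frac{a_i}{B_k}\Big).$$

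Let $\psi$ be the largest of all the numbers $\psi_k(a,b)$ and $\psi_k(b,a)$.

**Theorem 4.** *We have $\psi\le\rho(ab^\top)^2\le25\psi$. For every $r\ge1$,*

$$\inf_{\hat M}\ \sup_{M\in\Theta(ab^\top),\ \operatorname{rank}M\le r}\mathbb E\|\hat M-M\|^2\asymp\psi,$$

*and Algorithm 1 attains this rate.*

For constant $a,b$, this gives the operator norm rate of [12], in expectation, without knowledge of $p$ or $r$.

For a scale-free example, let $n_1=n_2=n$ and $2<\tau<3$, and put

$$m=n^{(3-\tau)/2},\qquad a_i=b_i=1\wedge(m/i)^{1/(\tau-1)}.$$

The expected degrees follow a power law with exponent $\tau$, with bounded mean and maximum of order $\sqrt n$. In what follows, constants depend on $\tau$.

For $B\ge1$, splitting the sum at $i=mB^{\tau-1}$ gives $\sum_i a_i^2\wedge(a_i/B)\lesssim mB^{\tau-3}$, with a matching lower bound when $B\le\sqrt n$. Since $T_k\asymp k\wedge m\lesssim B_k$, the largest order of $\psi_k$ is $m^{\tau-1}$, reached at $k=\lfloor m\rfloor$. The bounds on the squared error compare as follows.

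| Bound | General $\tau$ | $\tau=5/2$ |
|---|---|---|
| Largest entry [8, 12] | $n$ | $n$ |
| Largest expected degree [1] | $n^{1/2}$ | $n^{1/2}$ |
| Zero estimator | $n^{3-\tau}$ | $n^{1/2}$ |
| Algorithm 1 (minimax) | $n^{(3-\tau)(\tau-1)/2}$ | $n^{3/8}$ |

The last exponent is strictly the smallest for every $\tau\in(2,3)$.

## 3 Singular Space Estimation

Let $U$ and $V$ be orthonormal bases of the column and row spaces of $M$. As in [12], the loss is $L_{\rm op}(\hat U,U)=\|\hat U\hat U^\top-UU^\top\|^2$.

### 3.1 Upper Bound

Let $\hat U,\hat V$ consist of the $r$ leading left and right singular vectors of the output of Algorithm 1.

**Theorem 5.** *For every envelope $P$,*

$$\sup_{M\in\Theta(P,r,\sigma_*)}\mathbb E\big[L_{\rm op}(\hat U,U)\vee L_{\rm op}(\hat V,V)\big]\lesssim\frac{\rho(P)^2+\log r}{\sigma_*^2}\wedge1.$$

### 3.2 Minimax Lower Bound

**Theorem 6.** *Let $P=ab^\top$ with $a_1\le\|a\|/3$ and $b_1\le\|b\|/3$. If $\psi_k(a,b)\ge220$ and $0<\sigma_*\le\|a\|\sqrt{T_k}/32$, then*

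$$\inf_{\hat U}\sup_{M\in\Theta(P,2,\sigma_*)}\mathbb E\,L_{\rm op}(\hat U,U)\gtrsim\frac{\psi_k(a,b)}{\sigma_*^2}\wedge1.$$

**Remark 3.** Suppose $\|P\|\ge C\rho(P)$ with $C$ large; otherwise the zero matrix is already a rate-optimal estimator of $M$. After transposing if necessary, choose $k$ with $\psi_k(a,b)=\psi$. The conditions on $a_1$, $b_1$ and $\psi_k$ then hold automatically, because

$$b_1^2\|a\|^2=\psi_1(a,b)\le\rho^2,\qquad a_1^2\|b\|^2\le\rho^2,\qquad \|P\|\le\rho+\rho^2.$$

Also $\|a\|\sqrt{T_k}\ge\sqrt\psi\ge\rho/5$. In rank two, the pair of singular spaces is therefore consistently estimable when $\sigma_*\gg\rho(P)$, and is not when $\sigma_*\le\rho(P)/160$. In the scale-free example, Theorems 5 and 6 match for all $\sigma_*\le c_\tau\|P\|$, which is the whole range up to a constant.

## 4 Discussion

### 4.1 Envelopes of Very High Rank

When $\log(1+\|P\|_{\rm F}^2)\gg\rho(P)^2$, our bounds determine $\mathcal R(P)$ only up to this additive logarithm. Theorem 3(b) shows that no single estimator can be optimal throughout that regime. The exact order of $\mathcal R(P)$ there remains open.

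### 4.2 Strong Signals

The subspace lower bound is proved for product envelopes, rank two and the stated range of $\sigma_*$. For larger $\sigma_*$, the singular vectors cannot concentrate on the noisiest vertices, and a rate faster than that of Theorem 5 may be possible.

## 5 Conclusion

Unless its rank is exponentially large, the difficulty of estimating a random graph in operator norm is measured by the functional $\rho$. Deleting two edges per vertex attains this rate with no knowledge of the sparsity, the degrees or the rank.

## A Proof of Theorem 1

We use two elementary facts. If $|X|\le Y$ entrywise, then $\|X\|\le\|Y\|$. By the Schur test, $\|X\|^2$ is at most the largest row $\ell_1$ norm times the largest column $\ell_1$ norm.

### A.1 A dual form of $\rho$

With the convention $0/0=0$, define

$$\alpha(P)=\max\Big\{\|\Delta\|:\ 0\le\Delta\le P,\ \ \sum_j\frac{\Delta_{ij}^2}{P_{ij}}\le1\text{ for all }i\Big\},\tag{8}$$

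and let $\bar\alpha=\alpha(P)\vee\alpha(P^\top)$.

**Lemma 1.**

*(a) If $0\le R\le P$ has row sums at most $s$, where $s\ge1$, then $\|R\|\le\sqrt s\,\alpha(P)$.*

*(b) The columns can be ordered so that $\sum_iP_{ij}\,\big(1\wedge P(i,[j])\big)\le\alpha(P)^2$ for every $j$.*

*(c) $\bar\alpha\le\rho(P)\le3\bar\alpha$.*

*Proof.* (a) The matrix $R/\sqrt s$ is feasible in (8).

(b) For a nonempty set $J$ of columns, $\Delta_{ij}=P_{ij}1\{j\in J\}/\sqrt{1\vee P(i,J)}$ is feasible. Hence

$$\sum_{j\in J}\sum_iP_{ij}\big(1\wedge P(i,J)\big)=\|\Delta 1_J\|^2\le\alpha(P)^2|J|.$$

Some $j\in J$ therefore has inner sum at most $\alpha(P)^2$. Start from $J=[n_2]$, place such a column last, remove it from $J$, and repeat.

(c) Let $\Delta$ be feasible, let $0\le Q\le P$, and put $\Delta'_{ij}=\Delta_{ij}Q_{ij}/P_{ij}$. Then $0\le\Delta-\Delta'\le P-Q$. By Cauchy–Schwarz, $(\Delta'y)_i^2\le\sum_jQ_{ij}y_j^2$, so $\|\Delta'\|^2\le\deg(Q)$. Thus $\alpha(P)\le\rho(P)$, and the same holds for $P^\top$.

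For the other direction, use the order in (b) and put $R_{ij}=P_{ij}1\{P(i,[j])\le1\}$. By (a), $\|R\|\le\bar\alpha$. By (b), the column sums of $P-R$ are at most $\bar\alpha^2$. Construct $R'$ in the same way with rows and columns exchanged. Then $Q=P-(R\vee R')$ has $\deg(Q)\le\bar\alpha^2$ and $\|P-Q\|\le2\bar\alpha$. ∎

### A.2 Degrees after pruning

Let $\Phi(X)$ be the output of Algorithm 1 on a 0/1 matrix $X$, and put

$$\Lambda=\Lambda(M)=1+\rho(M)^2+\log(1+\|M\|_{\rm F}^2).$$

**Lemma 2.** *For $u\ge0$, we have $\mathbb P\{\deg\Phi(A)>7\Lambda+u\}\le2e^{-u}$.*

*Proof.* Let $\kappa(X)$ be the optimal value of step 2 on input $X$. It cannot increase when edges are removed from $X$, so $\deg\Phi(A)\le\kappa(A)\vee\kappa(A^\top)$. By symmetry it suffices to show $\mathbb P\{\kappa(A)>t\}\le e^{-u}$ for $t=7\Lambda+u$.

Order the columns by Lemma 1(b) applied to $M$, and write $\alpha=\alpha(M)$. Call a position $(i,j)$ *early* if $M(i,[j])\le1$, and *late* otherwise. The early positions form an initial segment of each row. Let $X_j$ be the number of edges in column $j$ that are not the first edge of their row. Call $j$ *heavy* if $X_j>t$.

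Fix a cycle $\Gamma$ of the complete bipartite graph, with row set $I$ and column set $J$, where $|I|=|J|=\ell$. Then

$$\sum_{j\in J}X_j\le2\ell+Y+\sum_{i\notin I}Z_i,$$

where the variables on the right count edges of $A$ in the columns $J$:

- $Y$ counts those outside $\Gamma$ that are late or lie in a row of $I$;
- $Z_i$ counts the early edges of row $i$ that are not the first edge of that row.

The variable $Y$, the variables $Z_i$ for $i\notin I$, and the event $\{\Gamma\subset A\}$ depend on disjoint sets of entries. They are therefore independent.

The variable $Y$ is a sum of independent Bernoulli variables with $\mathbb EY\le\ell\alpha^2+\ell$. Hence $\mathbb Ee^Y\le e^{2\ell(\alpha^2+1)}$.

To bound $Z_i$, scan row $i$ from left to right and let $S=A(i,[j-1])$. The count can increase at $j$ only if $S\ge1$. Its exponential then increases by at most $e^S-e^{S-1}\le e^S-1$. Therefore

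$$e^{Z_i}-1\le\sum_{j\in J:\ (i,j)\text{ early}}A_{ij}\big(e^{A(i,[j-1])}-1\big).$$

For $0\le\mu\le1$ we have $e^{(e-1)\mu}-1\le5\mu$. Taking expectations gives

$$\mathbb Ee^{Z_i}\le1+5\sum_{j\in J}M_{ij}\big(1\wedge M(i,[j])\big).$$

By Lemma 1(b), $\prod_i\mathbb Ee^{Z_i}\le e^{5\ell\alpha^2}$. Markov's inequality now yields

$$\mathbb P\{\Gamma\subset A,\text{ all columns of }\Gamma\text{ heavy}\}\le e^{\ell(4+7\alpha^2-t)}\prod_{(i,j)\in\Gamma}M_{ij}.$$

The products over cycles with $\ell$ columns sum to at most $\operatorname{tr}(M^\top M)^\ell\le\|M\|_{\rm F}^{2\ell}$. So the probability that some cycle of $A$ has only heavy columns is at most $\sum_{\ell\ge2}e^{-\ell(1+u)}\le e^{-u}$.

Outside this event, the edges at heavy columns form a forest. Root each of its trees. Let every row delete its first edge and the edge to its parent in the forest, when these exist. A heavy column keeps at most the edge to its own parent. Any other column keeps at most $X_j\le t$ edges. Thus $\kappa(A)\le t$. ∎

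### A.3 Random signings

A *random signing* of a graph is its symmetric adjacency matrix with an independent uniform sign on each edge.

**Lemma 3.** *Let $X$ be a random signing of a graph with $N$ vertices, degrees at most $D$, and no cycle of length at most $2h$. If $D\ge1$ and $1\le k<2^h$, then $\mathbb E\|X\|^{2k}\le4N(64D)^k$.*

*Proof.* The quantity $\mathbb E\operatorname{tr}X^{2k}$ counts closed walks of length $2k$ that use every edge an even number of times. Fix the starting vertex $v$. Erasing backtracks reduces such a walk to a non-backtracking walk from $v$ to $v$, of some length $2m\le2k$, that also uses every edge an even number of times.

At most $4^kD^{k-m}$ walks have a given reduction. Indeed, on the universal covering tree the reduction fixes the endpoint, at distance $2m$ from the start. Exactly $k-m$ steps move away from that endpoint, each with at most $D$ choices. The other steps are forced.

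The reduced walk lies in a connected subgraph that contains $v$ and has at most $m$ edges. A depth-first tour encodes such a subgraph with $s$ edges by $2s$ forward or backward symbols and $s$ choices of a neighbor. There are thus at most $\sum_{s\le m}(4D)^s\le2(4D)^m$ subgraphs.

Each subgraph has at most $k+1\le2^h$ vertices. A non-backtracking walk of length at most $h$ is determined by its endpoints. Recording every $h$th position shows that the subgraph carries at most $(2^h)^{2m/h}=4^m$ reduced walks. Altogether,

$$\mathbb E\operatorname{tr}X^{2k}\le N\sum_{m=0}^k2(4D)^m\,4^m\,4^kD^{k-m}\le4N(64D)^k.\qquad∎$$

**Lemma 4.** *Let $D\ge2$ be an integer. Suppose a graph has degrees at most $D$ and, for every $\ell$, at most $e^DD^\ell$ cycles of length $\ell$. Then its random signing satisfies $\mathbb E\|X\|^{2D}\le(CD)^D$.*

*Proof.* Components without cycles have norm at most $2\sqrt D$, by orienting the edges toward a root and applying the Schur test. On the other components define

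$$f(v)=\min_{\text{cycles }\Gamma}\{|\Gamma|+\operatorname{dist}(v,\Gamma)\}.$$

A ball of radius $s$ has at most $2D^s$ vertices. The number $N_j$ of vertices with $f\le j$ therefore satisfies

$$N_j\le\sum_{\ell\le j}e^DD^\ell\cdot\ell\cdot2D^{j-\ell}\le2j^2e^DD^j.$$

Let $X_j$ be the part of $X$ on the edges $vw$ with $f(v)\wedge f(w)=j$. Since $f$ changes by at most one along an edge, the vertices of $X_j$ have $f\in\{j,j+1\}$. So distinct layers of the same parity share no vertex. Moreover, $X_j$ contains no cycle shorter than $j$.

Choose $j_0\le C\log D$ such that $jD<2^{\lfloor(j-1)/2\rfloor}$ for all $j\ge j_0$. For these $j$, Lemma 3 with $k=jD$ gives

$$\mathbb E\|X_j\|^{2jD}\le4N_{j+1}(64D)^{jD}\le(C_1D)^{jD}.$$

With $Y_j=\|X_j\|^2/(2C_1D)$, it follows that

$$\mathbb E\max_{j\ge j_0}Y_j^D\le1+\sum_{j\ge j_0}\mathbb EY_j^{jD}\le2.$$

The remaining part $X'=\sum_{j<j_0}X_j$ involves at most $N_{j_0}\le e^{CD}$ vertices. We use [1, Theorem 1.1]: a symmetric $N\times N$ matrix with independent entries $b_{vw}g_{vw}$ on and above the diagonal, where the $g_{vw}$ are standard Gaussian, has expected norm at most

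$$C\Big(\max_v\Big(\sum_wb_{vw}^2\Big)^{1/2}+\max_{v,w}|b_{vw}|\sqrt{\log N}\Big).$$

For the Gaussian version of $X'$, this is at most $C\sqrt D$. Gaussian concentration gives the same order for the $L^{2D}$ norm of its operator norm. Conditioning on the signs of the Gaussians and applying Jensen's inequality transfers this bound to $X'$. Finally,

$$\|X\|\le2\sqrt D+\|X'\|+2\max_{j\ge j_0}\|X_j\|.\qquad∎$$

### A.4 Completion of the proof

We show that for all $q\ge1$,

$$\big(\mathbb E\|\Phi(A)-M\|^{2q}\big)^{1/q}\le C(\Lambda+q).\tag{9}$$

**Bias.** Write $A-\Phi(A)=F_1+F_2$, where $F_1$ and $F_2$ hold the edges deleted in steps 2 and 3. Then $0\le\mathbb EF_1\le M$, and the row sums of $\mathbb EF_1$ are at most 2. The same holds for $\mathbb EF_2$ and its column sums. By Lemma 1,

$$\|M-\mathbb E\Phi(A)\|\le2\sqrt2\,\rho(M).$$

**Fluctuation.** Let $A'$ be an independent copy of $A$. By Jensen's inequality it suffices to bound the moments of $\|\Phi(A)-\Phi(A')\|$.

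Put $H=|A-A'|$. Then $A-A'=\varepsilon\circ H$, where $\varepsilon$ has independent uniform signs and is independent of $H$. The matrix $H$ follows model (1) with mean $M_H\le2M$, so $\Lambda(M_H)\le4\Lambda$. Write

$$\Phi(A)-\Phi(A')=\varepsilon\circ\Phi(H)+W.$$

On the one hand, $\deg(W)\le d_0:=\deg\Phi(A)+\deg\Phi(A')+\deg\Phi(H)$. On the other hand,

$$W=\varepsilon\circ\big(H-\Phi(H)\big)-\big(A-\Phi(A)\big)+\big(A'-\Phi(A')\big).$$

Hence $|W|\le G_1+G_2$, where $G_1\ge0$ has row sums at most 6 and $G_2\ge0$ has column sums at most 6. The Schur test, applied to $|W|\wedge G_1$ and $|W|\wedge G_2$, gives $\|W\|\le2\sqrt{6d_0}$. By Lemma 2, $(\mathbb E\|W\|^{2q})^{1/q}\le C(\Lambda+q)$.

Let $D_H$ be the smallest integer $D\ge q\vee2$ for which the graph $\Phi(H)$ satisfies the hypotheses of Lemma 4. The expected number of cycles of even length $\ell$ in $H$ is at most

$$\operatorname{tr}(M_H^\top M_H)^{\ell/2}\le4\|M\|_{\rm F}^2(2\|M\|)^{\ell-2}\le4e^{\Lambda}(4\Lambda)^{\ell-2}.$$

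Lemma 2 and Markov's inequality, summed over $\ell$, give

$$\mathbb P\{D_H>D\}\le2e^{28\Lambda-D}+e^{\Lambda-D}\qquad\text{for integers }D\ge q\vee28\Lambda.$$

Thus $(\mathbb ED_H^q)^{1/q}\le C(\Lambda+q)$. The norm of $\varepsilon\circ\Phi(H)$ equals the norm of the corresponding signing of the bipartite graph. Since $q\le D_H$, Lemma 4 gives

$$\mathbb E\big[\|\varepsilon\circ\Phi(H)\|^{2q}\,\big|\,H\big]\le(CD_H)^q.$$

This proves (9). Markov's inequality with $q=u$ gives (6), and $q=1$ gives (5) when $\|M\|_{\rm F}\ge1/2$.

**Small matrices.** Let $\|M\|_{\rm F}<1/2$, so that $\Lambda\le2$. The probability that $A$ has a cycle is at most $\sum_{\ell\ge2}\|M\|_{\rm F}^{2\ell}\le2\|M\|_{\rm F}^4$. If $A$ is a forest, step 2 leaves column degrees at most one, and step 3 then deletes every edge. Using $\|\Phi(A)\|\le\deg\Phi(A)$, Cauchy–Schwarz and Lemma 2,

$$\mathbb E\|\Phi(A)\|^2\le\big(\mathbb E[(\deg\Phi(A))^4]\big)^{1/2}\sqrt2\,\|M\|_{\rm F}^2\le C\|M\|_{\rm F}^2.$$

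Since $\|M\|^2\le\|M\|_{\rm F}^2\le2\log(1+\|M\|_{\rm F}^2)$, this proves (5). ∎

## B Proof of Theorem 2

We use a form of Assouad's argument.

**Lemma 5.** *Let $\Delta$ be feasible in (8), and let $\xi$ be uniform on $\{\pm1\}^{n_1}$. Suppose that $P/4\le M_\xi\le3P/4$, that row $i$ of $M_\xi$ depends only on $\xi_i$, and that flipping $\xi_i$ changes entry $(i,j)$ by at most $\Delta_{ij}/2$. If $A$ is drawn from $M_\xi$, then the $\xi_i$ are independent given $A$, and $\mathbb E\operatorname{Var}(\xi_i\mid A)\ge e^{-4}$.*

*Proof.* The prior and the likelihood both factor over rows, which gives the independence. Let $p_\pm$ be the two laws of row $i$. The inequality $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/\{y(1-y)\}$ gives

$$\mathrm{KL}(p_+\|p_-)\le4\sum_j\Delta_{ij}^2/P_{ij}\le4.$$

By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\operatorname{Var}(\xi_i\mid A)=\sum\frac{2p_+p_-}{p_++p_-}\ge\Big(\sum\sqrt{p_+p_-}\Big)^2\ge e^{-\mathrm{KL}(p_+\|p_-)}.\qquad∎$$

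By Lemma 1(c), after transposing if necessary, $\alpha(P)\ge\rho(P)/3$. Let $\Delta$ attain (8), and let $y$ be a unit vector with $\|\Delta y\|=\|\Delta\|$. Put

$$M_\xi=P/2+\operatorname{diag}(\xi)\Delta/4.$$

For any estimator, Lemma 5 gives

$$\mathbb E\|\hat M-M_\xi\|^2\ge\sum_i\mathbb E\big(\hat My-M_\xi y\big)_i^2\ge\sum_i\frac{(\Delta y)_i^2}{16}\,\mathbb E\operatorname{Var}(\xi_i\mid A)\ge\frac{\|\Delta\|^2}{16e^4}.\tag{10}$$

This proves Theorem 2. ∎

For Remark 2, the upper bound follows from the monotonicity of $\rho$. For the lower bound, let $P$ be symmetric with zero diagonal, and let $S$ be a uniformly random vertex set. The restriction of $\Delta$ to $S\times S^c$ has mean $\Delta/4$, so for some $S$ its norm is at least $\|\Delta\|/4$. Apply (10) to that block, with the entries outside the block and its transpose fixed at $P/2$.

## C Proof of Theorem 3

Let $M_0$ be block diagonal with $K$ blocks of size $m\times m$, all of whose entries equal $p_0$. Obtain $M_s$ by raising the entries of block $s$ to $p_1$. Then $\|M_s-M_0\|=\delta:=m(p_1-p_0)$.

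Under $M_0$, the $K$ likelihood ratios are independent. The $\chi^2$ divergence of the uniform mixture of $M_1,\dots,M_K$ from $M_0$ is therefore

$$\frac1K\bigg[\Big(1+\frac{(p_1-p_0)^2}{p_0(1-p_0)}\Big)^{m^2}-1\bigg].$$

If this is at most one, the total variation distance is at most $1/2$. Considering the event $\{\|\hat M-M_0\|\ge\delta/2\}$ then shows that every estimator has risk at least $\delta^2/16$ at one of $M_0,\dots,M_K$.

(a) Take $m=\lfloor d\rfloor$, $K=r$, $p_0=1/2$ and $4\delta^2=m^2\wedge\log(1+r)$, padding with zeros. The divergence is at most $(e^{4\delta^2}-1)/r\le1$, so the minimax risk is at least $c\{d^2\wedge\log(1+r)\}$. Theorem 4 for the $m\times m$ all-ones envelope, where $\psi=m$, gives the lower bound $cd$. Together these give the claimed lower bound.

For the upper bound, the zero estimator has risk at most $d^2$. Since $\rho(M)^2\le d$, Algorithm 1 has risk at most $C(d+\log r)$ by (5) and (7).

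(b) Take $p_0=1/m$, $p_1=1$ and $K=m^{m^2}$. The divergence is below one, so every estimator has risk at least $(m-1)^2/16$ at some $M_s$. The zero estimator shows that $\mathcal R(M_0)\le1$. For $s\ge1$, using Algorithm 1 on block $s$ and zero elsewhere shows that $\mathcal R(M_s)\le Cm$. Taking $m$ large finishes the proof. ∎

## D Proof of Theorem 4

Fix $k$. Let $w_i=a_i\wedge\sqrt{a_i/B_k}$, and let $b^{(k)}$ be $b$ with the entries after the $k$th set to zero. The matrix

$$\Delta=w\,(b^{(k)})^\top\tag{11}$$

is feasible in (8), both for $ab^\top$ and for the smaller envelope $a(b^{(k)})^\top$. It satisfies $\|\Delta\|^2=\psi_k(a,b)$. Together with the transposed construction, this gives $\psi\le\rho(ab^\top)^2$.

For the smaller envelope, the matrices in (10) are $(a/2+\xi\circ w/4)(b^{(k)})^\top$. They have rank one, so the minimax lower bound holds for every $r\ge1$.

To bound $\rho$ from above, let $R_{ij}=a_ib_j1\{a_iB_j\le1\}$. Since $b_k\le T_k/B_k$, column $k$ of $ab^\top-R$ has sum

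$$b_k\sum_{i:\,a_iB_k>1}a_i\le\psi_k(a,b).$$

The bound on $\|R\|$ is the weighted Hardy inequality [10], whose proof we recall. Let $k(i)$ be the largest $k$ with $a_iB_k\le1$, or zero if there is none. Put $S_k=\sum_{i:\,k(i)\ge k}a_i^2$, so that $T_kS_k\le\psi$. Comparison with $\int x^{-1/2}dx$ gives

$$\sum_{j\le k}b_j^2T_j^{-1/2}\le2T_k^{1/2},\qquad\sum_{i:\,k(i)\ge j}a_i^2S_{k(i)}^{-1/2}\le2S_j^{1/2}.$$

By Cauchy–Schwarz,

$$\|Ry\|^2\le2\sum_ia_i^2T_{k(i)}^{1/2}\sum_{j\le k(i)}y_j^2T_j^{1/2}\le4\sqrt\psi\sum_jy_j^2(T_jS_j)^{1/2}\le4\psi\|y\|^2.$$

Construct $R'$ symmetrically and take $Q=ab^\top-(R\vee R')$ in (4). This gives $\rho(ab^\top)\le5\sqrt\psi$. The upper bound on the risk follows from Corollary 1. ∎

## E Proof of Theorem 5

By Weyl's inequality, $\sigma_{r+1}(\hat M)\le\|\hat M-M\|$. Hence

$$\sigma_*\|(I-\hat U\hat U^\top)U\|\le\|(I-\hat U\hat U^\top)M\|\le\sigma_{r+1}(\hat M)+\|\hat M-M\|\le2\|\hat M-M\|.$$

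The two subspaces have equal dimension, so $L_{\rm op}(\hat U,U)=\|(I-\hat U\hat U^\top)U\|^2\le1$. The same argument applies to $V$. Now use (5), (7) and $\rho(M)\le\rho(P)$. ∎

## F Proof of Theorem 6

Write $\psi_k=\psi_k(a,b)$, and take $w$ and $\Delta$ from (11). Choose $\eta\le1$ so that

$$\eta\|a\|=\|w\|\vee\frac{32\sigma_*}{\sqrt{T_k}}.$$

Put $h_i=(-1)^i\eta a_i$ and $v_j=(-1)^jb_j1\{j\le k\}$, and define

$$z_\xi=h+\tfrac14\,\xi\circ w,\qquad M_\xi=\tfrac12ab^\top+\tfrac18z_\xi v^\top.$$

Since $|(z_\xi)_i|\le5a_i/4$, this family satisfies the conditions of Lemma 5. Also $\frac34\|h\|\le\|z_\xi\|\le\frac54\|h\|$.

**The family lies in the parameter space.** Alternating sums give $|\langle b,v\rangle|\le b_1^2$ and $|\langle a,h\rangle|\le\eta a_1^2$. The absolute cosine between $b$ and $v$ is thus at most $b_1/\|b\|\le1/3$. The one between $a$ and $z_\xi$ is at most $(\frac19+\frac14)/\frac34<\frac12$.

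Two unit vectors with absolute cosine at most $1/2$ form a matrix whose smallest singular value is at least $2^{-1/2}$. Therefore $M_\xi$ has rank two, and

$$\sigma_2(M_\xi)\ge\tfrac12\Big(\tfrac12\|a\|\|b\|\wedge\tfrac18\|z_\xi\|\|v\|\Big)\ge\tfrac3{64}\|h\|\sqrt{T_k}\ge\sigma_*.$$

**Bayes risk.** Let $\Pi_\xi$ be the projection onto the column space $\operatorname{span}(a,z_\xi)$. Draw $\xi'$ from the posterior, independently of $\xi$ given $A$. The pairs $(A,\xi)$ and $(A,\xi')$ have the same law, so every estimator $\hat\Pi$ satisfies

$$4\,\mathbb E\|\hat\Pi-\Pi_\xi\|^2\ge\mathbb E\|\Pi_{\xi'}-\Pi_\xi\|^2\ge\frac{16\,\mathbb E\|(I-\Pi_\xi)z_{\xi'}\|^2}{25\|h\|^2}.$$

Given $(A,\xi)$, the covariance $\Sigma$ of $z_{\xi'}$ is diagonal, with entries $w_i^2\operatorname{Var}(\xi_i\mid A)/16$. Moreover, $w_i^2\le a_i/B_k\le a_ib_1/T_k\le1/T_k$. Since $\Pi_\xi$ has rank two, Lemma 5 gives

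$$\mathbb E\|(I-\Pi_\xi)z_{\xi'}\|^2\ge\mathbb E\big[\operatorname{tr}\Sigma-2\|\Sigma\|\big]\ge\frac{e^{-4}\psi_k-2}{16T_k}.$$

Finally, $\|h\|^2T_k=\psi_k\vee(32\sigma_*)^2$ and $\psi_k\ge220>4e^4$. Hence

$$\mathbb E\|\hat\Pi-\Pi_\xi\|^2\ge\frac{1}{200e^4}\cdot\frac{\psi_k}{\psi_k\vee(32\sigma_*)^2}.\qquad∎$$
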